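# The Cost of a Mismatched Source in One-Step Generative Modeling for Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the Lipschitz constant of the exact one-step (Mean-Flow) posterior transport depends on its Gaussian source. We consider log-likelihoods whose gradient and Hessian are bounded by $M$ and $M+M^2$ in the Cameron–Martin norm of a Gaussian prior, and measure the transport between the Cameron–Martin norms of source and prior. At every finite resolution, the logarithm of the worst-case Lipschitz constant is of order $M\sqrt N+M^2N$, where $N$ is an explicit count of the scales in the source-to-prior covariance ratio. For large $M$, the coefficient of $M^2/2$ lies between $N-1$ and $N$.

Among sources diagonal in the prior eigenbasis, prior alignment is therefore necessary and sufficient for resolution-independent bounds over this class. With a Matérn prior and a white-noise source, one fixed smooth posterior makes the constant grow as a power of the resolution. We also prove source-independent bounds in two cases: when the derivatives are bounded in the ambient Hilbert norm, and when the logarithm of the Jacobian norm is averaged over the source.

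## 1 Introduction

In Bayesian inverse problems for PDEs the unknown is a function, and a useful sampler must remain stable as the discretization is refined [16]. For Markov chain methods this is achieved by building the prior covariance into the proposal [4]. Flow matching [11] and its one-step version, Mean Flows [7], instead transport a Gaussian source to the posterior. The covariance of that source is then the corresponding design choice.

Cheng, Wang and Wang [1] advocate a source aligned with the prior. Under a Gaussian-tail assumption, and with comparable source and prior covariances, they bound the Lipschitz constant of the velocity independently of the resolution. Meng and Wang [12] bound the flow map under a similar comparability condition. These results show that alignment is sufficient. They do not give a lower bound for other sources.

The role of the noise covariance is also studied in [14]. Chen and Vanden-Eijnden [3] show, for Gaussian targets, that the drift becomes unbounded near an endpoint when the noise is too smooth or too rough. This is an obstruction to time stepping, which a one-step sampler does not perform. Indeed, for a Gaussian target the exact one-step map is an isometry between Cameron–Martin spaces, whatever the source.

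When source and prior coincide, the exact map is the heat-flow map of Kim and Milman [9], whose regularity is well studied [13, 6, 2, 15]. For an $M$-Lipschitz log-likelihood, Brigati and Pedrotti [2, Theorem 1.4] prove the bound $\exp(M^2/2+2M)$. A one-dimensional example of Fathi, Mikulincer and Shenfeld [6] forces $\exp(M^2/2)$. Gwóźdź [8] recently proved a bound $\exp(O(1+M^2))$ for the Brenier map. These lower bounds come from the target alone and do not grow with the resolution.

Three questions thus remain: what a mismatched source costs, whether alignment is necessary, and when the source is irrelevant. We answer them for the exact map and for the prior-weighted likelihood class of [1], stated as Assumption 1 below.

First, let $s_1^2\le\dots\le s_n^2$ be the eigenvalues of the source covariance relative to the prior covariance, and put

$$
N:=1+\sum_{j=1}^{n-1}\frac{s_{j+1}-s_j}{s_{j+1}+s_j}. \tag{1}
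$$

The worst-case Lipschitz constant $\mathsf L(M)$ between the two Cameron–Martin norms satisfies

$$
\log\mathsf L(M)\asymp M\sqrt N+M^2N
$$

with universal constants (Theorem 9). Thus a mismatch has the same effect as multiplying $M$ by $\sqrt N$. If some $s_j$ is repeated, then $\log\mathsf L(M)=\frac12M^2N+O(MN)$ for $M\ge1$. For $M\le1/2$, the order is attained at the mode of a uniformly log-concave posterior (Theorem 7).

Second, for any source diagonal in the prior eigenbasis, one smooth posterior on the Hilbert space realizes this growth at all resolutions (Theorem 10). Among such sources, the map is resolution-robust throughout the class exactly when source and prior have the same Cameron–Martin space.

Third, every Gaussian source is resolution-robust if the log-likelihood has bounded first and second derivatives in the ambient norm, as in [1, Theorem 3]. Under Assumption 1 alone, the expected logarithm of the Jacobian norm is still bounded independently of source and resolution (Theorem 11).

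Section 2 fixes the setting, and Section 3 rewrites the flow in whitened coordinates. Section 4 proves the bounds. Section 5 evaluates them for the source families compared in [1], and Section 6 concludes.

## 2 Preliminaries

Throughout, $c,K>0$ denote universal constants, as do the constants implicit in $\lesssim$ and $\asymp$.

### 2.1 The exact one-step map

Let $\Lambda$ and $C$ be positive definite $n\times n$ matrices, the covariances of the prior and the source. The posterior is $\pi\propto e^R\,\mathcal N(0,\Lambda)$. For independent $X\sim\pi$ and $\Xi\sim\mathcal N(0,C)$, set

$$
Z_t=(1-t)X+t\Xi,\qquad v(z,t)=\mathbb E[\Xi-X\mid Z_t=z].
$$

Solve $dz_t/dt=v(z_t,t)$ from $z_1=\xi$, and define $\mathcal T(\xi):=z_0$. Equivalently, $\mathcal T(\xi)=\xi-w(\xi,0,1)$, where $w$ is the velocity averaged along the trajectory. This is the map that Mean Flows aims to learn [1, Section 2.2].

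The statement of [1, Theorem 5] averages $v$ at a frozen point and obtains a bound polynomial in the derivatives of $R$. That average defines a different map, which in general does not sample $\pi$. For $n=1$, $C=1$ and $R=0$ it gives $(1+\frac12\log\Lambda)\xi$, whereas $\mathcal T(\xi)=\sqrt\Lambda\,\xi$. We study $\mathcal T$, through

$$
\operatorname{Lip}(\mathcal T):=\sup_\xi\|\Lambda^{-1/2}D\mathcal T(\xi)\,C^{1/2}\|.
$$

This equals $1$ for every source when $R=0$, so it does not charge for linear rescaling. For comparable $C$ and $\Lambda$, it is equivalent to the $C$-geometry of [1].

### 2.2 The class of posteriors

**Assumption 1 (Prior-weighted regularity).** The function $R$ is $C^2$, and
$$
\|\Lambda^{1/2}\nabla R\|_\infty\le M,\qquad \|\Lambda^{1/2}\nabla^2R\,\Lambda^{1/2}\|_\infty\le M+M^2 .
$$

This is the Gaussian-tail assumption of [1] for the perfectly aligned source, with the Hessian measured in the Cameron–Martin operator norm used in the estimates there. We keep this class fixed while the source varies. Write $\mathcal R(M)$ for the class and put

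$$
\mathsf L(M):=\sup_{R\in\mathcal R(M)}\operatorname{Lip}(\mathcal T).
$$

Let $s_1^2\le\dots\le s_n^2$ be the eigenvalues of $\Lambda^{-1/2}C\Lambda^{-1/2}$. We call the number $N\in[1,n]$ in (1) their *mismatch index*. It equals $1$ exactly when $C$ is a multiple of $\Lambda$. Let $N_-$ be the largest index obtainable by deleting one $s_j$, with $N_-=0$ if $n=1$.

## 3 One-Step Transport in Whitened Coordinates

### 3.1 Derivation of the flow

A linear change of variables makes the prior $\gamma=\mathcal N(0,I)$ and the source $\mathcal N(0,\operatorname{diag}(s_k^2))$. Assumption 1 becomes $|\nabla R|\le M$ and $\|\nabla^2R\|\le M+M^2$. Put

$$
\tau=2\log\frac{1-t}{t},\qquad \tau_k=2\log s_k,\qquad a_k^2=\frac1{1+e^{-(\tau-\tau_k)}},\qquad b_k^2=1-a_k^2 .
$$

Write $a,b$ for the corresponding positive diagonal matrices, and use a dot for $d/d\tau$. Then $\dot a=\frac12ab^2$ and $\dot b=-\frac12a^2b$.

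Dividing the $k$-th coordinate of $Z_t$ by $((1-t)^2+t^2s_k^2)^{1/2}$ gives $U_\tau=aX+bG$, where $G\sim\gamma$ is independent of $X$. Define

$$
f_\tau(m)=\mathbb E\,e^{R(m+bG)},\qquad h_\tau=\log f_\tau,\qquad \nu(dg)\propto e^{R(m+bg)}\gamma(dg).
$$

Differentiation gives

$$
\nabla h_\tau=\mathbb E_\nu\nabla R,\qquad H:=\nabla^2h_\tau=\mathbb E_\nu\nabla^2R+\operatorname{Cov}_\nu(\nabla R), \tag{2}
$$

where the derivatives of $R$ are evaluated at $m+bg$.

**Lemma 2 (Whitened flow).** Let $T$ be the flow map from $\tau=-\infty$ to $\tau=+\infty$ of
$$
\dot u=\dot a\,\nabla h_\tau(au). \tag{3}
$$
Then $\operatorname{Lip}(\mathcal T)=\sup_u\|DT(u)\|$. Moreover, $DT=J(+\infty)$, where
$$
\dot J=\dot a\,H\,a\,J,\qquad J(-\infty)=I, \tag{4}
$$
and $H$ is evaluated at $m=au$ along the trajectory. If $u(-\infty)\sim\gamma$, then $u(\tau)$ has density proportional to $f_\tau(au)$ with respect to $\gamma$.

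*Proof.* By Bayes' formula, $U_\tau$ has the stated density. Given $U_\tau=u$, we have $X=au+bg$ and $G=bu-ag$, where $g\sim\nu$ and $m=au$. Hence

$$
\mathbb E[\dot aX+\dot bG\mid U_\tau=u]=\tfrac12ab\,\mathbb E_\nu g=\tfrac12ab^2\,\nabla h_\tau(au),
$$

by Gaussian integration by parts. Our changes of variables are linear and deterministic, so (3) is the transformed flow. At the two endpoints, the Euclidean norm of $u$ is the Cameron–Martin norm of the source and of the prior, respectively.

By (2), the field and its spatial derivative are bounded by a multiple of the integrable function $\|\dot a\|$. The flow is therefore well defined and $C^1$ up to both endpoints. It has the marginals of $U_\tau$ by uniqueness for the continuity equation. ∎

Any other scalar interpolation schedule whose signal-to-noise ratio increases from $0$ to $\infty$ only reparametrizes $\tau$. Our results therefore apply to those schedules as well.

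### 3.2 Hessian bounds and the mismatch index

Let $\mu(\tau):=\max_ka_kb_k$. The next lemma is an anisotropic form of the covariance estimate in [2].

**Lemma 3 (Hessian bounds).** If $R\in\mathcal R(M)$, then
$$
\|bH\|\le M(1+M),\qquad \|abHba\|\le M\mu+M^2\mu^2 .
$$

*Proof.* Differentiating $\mathbb E_\nu\nabla R$ through the Gaussian density gives $bH=\operatorname{Cov}_\nu(g,\nabla R)$. For a vector $y$, integration by parts gives

$$
\operatorname{Var}_\nu(y\cdot g)=|y|^2+\operatorname{Cov}_\nu(y\cdot g,\ by\cdot\nabla R).
$$

Thus the standard deviation of $y\cdot g$ is at most $|y|+M|by|$, and

$$
|y^\top bHz|\le(|y|+M|by|)\,M|z|\qquad\text{for all }y,z.
$$

This proves the first bound. For the second, take $y=ae$ and $z=bae$ with $|e|=1$, and use the symmetry of $abHba$. ∎

**Lemma 4 (The index counts scales).**

(i) $\int_{\mathbb R}\mu^2\,d\tau=N$ and $\int_{\mathbb R}\mu\,d\tau\le\pi N$. Moreover, $N-1\le N_-\le N$, and $N_-=N$ if some $s_j$ is repeated.

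(ii) Choose a maximal subset of $\{\tau_k\}$ with pairwise distances at least $\delta$, and relabel it $\tau_1<\dots<\tau_p$. Let $N'$ be its index, let $I_j$ be the interval of times nearest to $\tau_j$ among these points, and put $w_j=\int_{I_j}a_j^2b_j^2\,d\tau$. Then
$$
\tanh(\delta/4)\le w_j\le1,\qquad \sum_jw_j=N',\qquad e^{-\delta}N\le N'\le N .
$$

*Proof.* We have $a_kb_k=1/(2\cosh\frac{\tau-\tau_k}2)$, so the maximum defining $\mu$ is attained at the nearest $\tau_k$. Over $[\tau_k,\tau_k+x]$,

$$
\int a_k^2b_k^2=\tfrac12\tanh\tfrac x2,\qquad \int a_kb_k=\arcsin\tanh\tfrac x2\le\tfrac\pi2\tanh\tfrac x2 .
$$

Each of the two unbounded ends contributes $1/2$ to $\int\mu^2$. A gap between consecutive points contributes

$$
\tanh\frac{\tau_{j+1}-\tau_j}4=\frac{s_{j+1}-s_j}{s_{j+1}+s_j}.
$$

This gives both integral statements in (i). Deleting a point lowers $\int\mu^2$ by at most $\int a_k^2b_k^2=1$, and leaves it unchanged if the point is repeated.

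The same formulas give the statements about $w_j$. Finally, every original point is within $\delta$ of a chosen one, and $\log(a_k^2b_k^2)$ is $1$-Lipschitz in $\tau_k$. Hence $N'\ge e^{-\delta}N$. ∎

In particular, $\delta=1$ gives $N/e\le p\le N/\tanh(1/4)$.

## 4 Theory: source mismatch and transport regularity

### 4.1 Upper bounds

The usual argument [13, 2] applies Grönwall's inequality directly to (4). It gives a bound of order $MN$ for small $M$, which is too large. The following estimate uses the fact that each coordinate moves for only a bounded effective time.

**Lemma 5 (A quadratic Grönwall estimate).** Along the trajectory starting at $u$, let
$$
q(\tau)=\tfrac\pi4\|(ab)^{1/2}bH\|^2,\qquad Q=\int_{\mathbb R}q\,d\tau .
$$
Then $\log\|DT(u)\|\le\sqrt Q+Q/2$.

*Proof.* Let $y=Jy_0$ with $|y_0|=1$. Then $\dot y_k=\frac12a_kb_k(bHay)_k$, and $\int\frac12a_kb_k\,d\tau=\pi/2$. Apply Cauchy–Schwarz in each coordinate and sum:

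$$
|y(\tau)-y_0|^2\le r(\tau)^2:=\int_{-\infty}^\tau q\,|y|^2 .
$$

Thus $|y|\le1+r$ and $\frac d{d\tau}r^2\le q(1+r)^2$. With $\ell=\log(1+r(+\infty))$, integration gives $2(\ell-1+e^{-\ell})\le Q$. Since $e^{-\ell}\ge(2-\ell)/(2+\ell)$, we obtain $\ell^2\le Q+Q\ell/2$. Hence $\ell\le\sqrt Q+Q/2$. ∎

**Theorem 6 (Upper bounds).** For all $M>0$, we have $\log\mathsf L(M)\lesssim M\sqrt N+M^2N$. For $M\ge1$,
$$
\log\mathsf L(M)\le\tfrac12M^2N+KMN .
$$

*Proof.* For $M\le1$, Lemmas 3 and 4 give $Q\le\frac\pi4M^2(1+M)^2\int\mu\le\pi^2M^2N$. Lemma 5 then proves the claim.

Let $M\ge1$, and set $\varepsilon=(1+M)^{-2}$ and $P=b(b+\varepsilon I)^{-1}$. For $y=Jy_0$, the vector $z=(b+\varepsilon I)^{-1}y$ satisfies

$$
\dot z=\Big[\tfrac12P(abHba)+\tfrac\varepsilon2Pa(bH)a+\tfrac12Pa^2\Big]z .
$$

By Lemma 3, the bracket has norm at most $\frac12(M^2\mu^2+M\mu)+\|Pa\|$. Also $|z(-\infty)|\le|y_0|$ and $|y(+\infty)|\le|z(+\infty)|$. Therefore

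$$
\log\|DT\|\le\tfrac12M^2N+\tfrac\pi2MN+\int\|Pa\|\,d\tau .
$$

Let $\omega(x)=\min\{e^{x/2},1,e^{-x/2}/\varepsilon\}$, so that $\|Pa\|\le\max_k\omega(\tau-\tau_k)$. The function $\log\omega$ is $\frac12$-Lipschitz, and $\int\omega=4+2\log(1/\varepsilon)$. Replacing each $\tau_k$ by the nearest point of a maximal $1$-separated subset gives

$$
\int\|Pa\|\,d\tau\le e^{1/2}p\,\big(4+2\log(1/\varepsilon)\big)\lesssim MN. \qquad ∎
$$

### 4.2 A lower bound at the posterior mode

Both lower bounds use a positivity principle. If $H$ has nonnegative entries at all times, then the entries of the solution $J$ of (4) are nonnegative and nondecreasing.

The first construction couples each newly generated scale to the perturbation accumulated at all earlier scales. A family of weights keeps the sum of these couplings bounded in $C^2$.

**Theorem 7 (Growth for log-concave posteriors).** Let $0<M\le1/2$. There is a smooth even function $R$ with $|R|,|\nabla R|,\|\nabla^2R\|\le M$ in whitened coordinates such that
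$$
\log\|DT(0)\|\gtrsim M\sqrt N+M^2N .
$$
The whitened posterior potential has Hessian between $\frac12I$ and $\frac32I$, and $T(0)=0$ is the posterior mode and mean.

*Proof.* The last sentence follows from the Hessian bound and evenness. Take the subset $\tau_1<\dots<\tau_p$ of Lemma 4 with $\delta=1$. We use only these coordinates.

If $R$ is even and depends only on $x_1$, then $T$ acts as an odd increasing map on that coordinate. The change-of-variables formula gives

$$
\partial_1T_1(0)=\mathbb E\,e^{R(G)-R(0)}. \tag{5}
$$

If $p\le2$, then $N\le2e$. For $R=-M\cos x_1$, Jensen's inequality and (5) give $\log\|DT(0)\|\ge(1-e^{-1/2})M$, which suffices. Assume now that $p\ge3$.

*Step 1: the likelihood.* Write $S_k=x_1^2+\dots+x_k^2$. For $2\le k\le p-1$, let $\theta_k$ be a unit vector with nonnegative entries, supported on the first $k-1$ coordinates. These vectors will be chosen in Step 3. Define

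$$
\psi_k=(\theta_k\cdot x)\,x_k\,e^{-S_{k+1}},\qquad \varphi=\sum_{k=2}^{p-1}x_{k+1}^2\psi_k .
$$

Each of $|\psi_k|$, $|\nabla\psi_k|$ and $\|\nabla^2\psi_k\|$ is bounded by a fixed polynomial in $\sqrt{S_{k+1}}$ times $e^{-S_{k+1}}$, and hence by $Ke^{-S_{k+1}/2}$. Since $x_{k+1}^2=S_{k+1}-S_k$,

$$
\sum_kx_{k+1}^2e^{-S_{k+1}/2}\le\int_0^\infty e^{-s/2}\,ds=2. \tag{6}
$$

The derivatives of $\varphi$ are

$$
\begin{aligned}
\nabla\varphi&=\sum_kx_{k+1}^2\nabla\psi_k+2\sum_kx_{k+1}\psi_ke_{k+1},\\
\nabla^2\varphi&=\sum_kx_{k+1}^2\nabla^2\psi_k+2(E+E^\top)+2\sum_k\psi_ke_{k+1}e_{k+1}^\top,
\end{aligned}
$$

where $E=\sum_kx_{k+1}e_{k+1}\nabla\psi_k^\top$. Inequality (6) bounds $\varphi$ and the first sum in each line. By orthogonality of the $e_{k+1}$, it also bounds the second sum in $\nabla\varphi$ and the Hilbert–Schmidt norm of $E$. The remaining term is diagonal with bounded entries.

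Consequently $|\varphi|,|\nabla\varphi|,\|\nabla^2\varphi\|\le K_0$ for a universal $K_0\ge1$, whatever the $\theta_k$. With $\varepsilon=M/(4K_0)$, the even function $R=\log(1+\varepsilon\varphi)$ has the required bounds.

*Step 2: the Hessian along the trajectory.* By evenness, $u\equiv0$ solves (3). Since $\mathbb E\varphi(bG)=0$, along this trajectory we have $H=\varepsilon\,\mathbb E\nabla^2\varphi(bG)$.

The term $x_jx_kx_{k+1}^2e^{-S_{k+1}}$, with $j<k$, is odd in $x_j$ and $x_k$ and even in the other variables. It therefore contributes only to the entries $(j,k)$ and $(k,j)$. Put $\beta_l=(1+2b_l^2)^{-1/2}$. For $x\sim\mathcal N(0,b_l^2)$,

$$
\mathbb Ee^{-x^2}=\beta_l,\qquad \mathbb E(xe^{-x^2})'=\beta_l^3,\qquad \mathbb E\,x^2e^{-x^2}=b_l^2\beta_l^3 .
$$

Thus, for $j<k\le p-1$,

$$
H_{kj}=H_{jk}=\varepsilon\,(\theta_k)_j\,b_{k+1}^2\,\beta_j^3\beta_k^3\beta_{k+1}^3\prod_{l<k,\ l\ne j}\beta_l\ \ge0,
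$$

and all other entries vanish.

For $\tau\in[\tau_k,\tau_k+1]$, separation gives $b_{k+1}^2\ge\frac12$ and

$$
\sum_{l\le k+1}b_l^2\le1+\sum_{i\ge0}e^{-i}<3 .
$$

As $\beta_l\ge e^{-b_l^2}$, we get $H_{kj}\ge\frac12e^{-9}\varepsilon(\theta_k)_j$ on this interval. There we also have $a_j\ge2^{-1/2}$ for $j<k$, and $a_k$ increases by more than $1/7$. By the positivity principle, $y=Je_1$ satisfies

$$
y_k(\tau_k+1)\ge\eta\;\theta_k\cdot y(\tau_k),\qquad \eta:=e^{-9}\varepsilon/20. \tag{7}
$$

*Step 3: accumulation.* Define

$$
v_1=e_1,\qquad \theta_k=\frac{v_{k-1}}{|v_{k-1}|},\qquad v_k=v_{k-1}+\eta|v_{k-1}|\,e_k .
$$

By (7) and induction, $y(\tau_k+1)\ge v_k$ entrywise. Hence $DT(0)\ge I+we_1^\top$ entrywise, where $w=v_{p-1}-e_1$ is orthogonal to $e_1$ and $1+|w|^2=(1+\eta^2)^{p-2}$.

The operator norm is monotone on nonnegative matrices. Testing on $e_1$ and on $e_1+w/|w|$ gives

$$
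\|DT(0)\|\ge\max\{(1+|w|^2)^{1/2},\ 1+|w|/2\}.
$$

With $\zeta=(p-2)\eta^2$, it follows that

$$
\log\|DT(0)\|\ge\max\{\zeta/4,\ \log(1+\sqrt\zeta/2)\}\gtrsim\sqrt\zeta+\zeta .
$$

Finally, $p-2\ge p/3\ge N/(3e)$ and $\eta\asymp M$. ∎

### 4.3 The leading coefficient

For large $M$ we use one coordinate as a clock. If it starts at a large value $A$, then its conditional mean is close to $A\,a_0(\tau)$, which increases strictly with $\tau$. A fixed likelihood that depends slowly on this coordinate can then act as a time-dependent one.

**Theorem 8 (Lower bound for large $M$).** For all $M>0$,
$$
\log\mathsf L(M)\ge\big(\tfrac12M^2-6M\big)N_- .
$$
The bound also holds with the supremum restricted to bounded smooth $R$.

*Proof.* Since $R=0$ gives $\mathsf L(M)\ge1$, we may assume $M>12$ and $n\ge2$. Put $B=M-1$. Call the deleted coordinate $x_0$ and the remaining ones $\bar x$.

*Step 1: a controlled linear system.* Consider

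$$
\dot J_*=B^2\,\dot a\,\theta\theta^\top a\,J_*,\qquad J_*(-\infty)=I, \tag{8}
$$

in the coordinates $\bar x$, where $\theta(\tau)$ is a piecewise constant unit vector with nonnegative entries. Apply Lemma 4(ii) to these coordinates with $\tanh(\delta/4)=1/B$. Then $\delta\le5/B$, and

$$
w_j\ge1/B,\qquad p\le BN',\qquad N'\ge(1-5/B)N_- .
$$

Let $y=J_*e_1$. On $I_1$ take $\theta=e_1$. Since $\dot a_ja_j=\frac12a_j^2b_j^2$, this multiplies $y_1$ by $e^{B^2w_1/2}$.

For $j\ge2$, take $\theta=(e_{j-1}+e_j)/\sqrt2$ on the initial part of $I_j$ for which $B^2\int\dot a_ja_j=1$. This part exists because $B^2w_j/2>1$. As $a_{j-1}\ge a_j$, on it we have

$$
\dot y_j\ge\tfrac12B^2\dot a_ja_j\,y_{j-1}.
$$

So $y_j$ reaches at least half the value that $y_{j-1}$ had at the start of $I_j$. On the rest of $I_j$ take $\theta=e_j$, which multiplies $y_j$ by $e^{B^2w_j/2-1}$. Altogether,

$$
\begin{aligned}
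\log\|J_*(+\infty)\|&\ge\tfrac12B^2N'-2p\\
&\ge\big(\tfrac12B^2-2B\big)(1-5/B)N_-\ \ge\ \big(\tfrac12M^2-6M\big)N_- .
\end{aligned}
$$

*Step 2: realization by a posterior.* Let $E_1,\dots,E_r$ be the intervals on which $\theta$ is constant, with values $\theta_i$, and put $F_i=\log\cosh(B\,\theta_i\cdot\bar x)$. Gaussian averaging multiplies $e^{F_i}$ by a constant. Hence, for the log-likelihood $F_i$, the Hessian (2) at $m=0$ equals $B^2\theta_i\theta_i^\top$ at every time.

The truncation $F_i^D=D\tanh(F_i/D)$ is bounded, smooth and even. Its gradient is at most $B$, and its Hessian is at most $B^2(1+1/D)$. Fix $D$ large. Take a smooth nonnegative partition of unity $(\chi_i)$ on $\mathbb R$ with bounded derivatives, and define

$$
R(x_0,\bar x)=\sum_{i=1}^r\chi_i(x_0/A)\,F_i^D(\bar x).
$$

All first and second derivatives involving $x_0$ are $O(1/A)$. Thus $R\in\mathcal R(M)$ for large $A$.

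Start (3) at $(A,0)$. Evenness gives $\bar u\equiv0$, and $|\nabla h_\tau|\le M$ gives $|u_0-A|\le M$. For fixed $\tau$ and $g$, it follows that

$$
(a_0u_0+b_0g_0)/A\longrightarrow a_0(\tau)\qquad(A\to\infty).
$$

Apply dominated convergence in (2), using $|R(m+bg)-R(m)|\le M|g|$. The row and column of $H$ indexed by $0$ tend to zero. The remaining block tends to the Hessian at $m=0$ associated with the log-likelihood $\sum_i\chi_i(a_0(\tau))F_i^D$.

Since $a_0$ is strictly increasing, the intervals $a_0(E_i)$ partition $(0,1)$. Let each $\chi_i$ tend to the indicator of $a_0(E_i)$ on $(0,1)$, except at endpoints, and then let $D\to\infty$. The limiting block is $B^2\theta(\tau)\theta(\tau)^\top$ for almost every $\tau$.

In each of these three limits, $H$ stays uniformly bounded and $\|\dot a\|$ is integrable. By Grönwall's inequality, the solutions of (4) converge as well. The final limit is $\operatorname{diag}(1,J_*)$, so $\mathsf L(M)\ge\|J_*(+\infty)\|$. ∎

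We can now state the main estimate.

**Theorem 9 (The cost of a mismatched source).** For every $n$, all positive definite $\Lambda,C$, and every $M>0$,
$$
c\,(M\sqrt N+M^2N)\le\log\mathsf L(M)\le K\,(M\sqrt N+M^2N).
$$
For $M\ge1$,
$$
\big(\tfrac12M^2-6M\big)N_-\le\log\mathsf L(M)\le\tfrac12M^2N+KMN .
$$
Both lower bounds hold with the supremum restricted to bounded smooth $R$.

*Proof.* Only the first lower bound remains. For $M\le24$, apply Theorem 7 with parameter $\min\{M,1/2\}$.

For $M>24$ and $N\ge2$, Theorem 8 and $N_-\ge N/2$ give $\log\mathsf L(M)\ge M^2N/8$.

For $M>24$ and $N<2$, apply (5) to $R=D\tanh\big(D^{-1}\log\cosh((M-1)x_1)\big)$ and let $D\to\infty$. This gives $\log\mathsf L(M)\ge(M-1)^2/2$. It is a smoothed version of the example in [6]. ∎

The factor $N$ is caused by the flow, not by the posterior. Whitening the source and then applying [2, Theorem 1.4] transports the same source to the same posterior with constant at most $\exp(M^2/2+2M)$.

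### 4.4 Necessity of prior alignment in function space

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space with orthonormal basis $(e_k)$. Suppose that $\Lambda e_k=\lambda_ke_k$, with $\lambda_k>0$ and $\sum_k\lambda_k<\infty$. Suppose that $Ce_k=c_ke_k$ with $c_k>0$. We allow $\sum_kc_k=\infty$, so white noise is included.

For $R:\mathcal H\to\mathbb R$, let $\mathcal T_n$ be the map obtained by restricting $R$, $\Lambda$ and $C$ to $\operatorname{span}(e_1,\dots,e_n)$. Let $N_n$ be the corresponding index.

We combine the finite-dimensional examples by placing them successively farther out in one coordinate. A related use of the tails appears in [2, Theorem 1.1].

**Theorem 10 (One posterior for all resolutions).** Fix such $\Lambda,C$ and $M>0$. There is a $C^\infty$ observation map $\mathcal G_{\rm obs}:\mathcal H\to\mathbb R$ with the following properties. For datum $0$ and standard Gaussian noise, the log-likelihood satisfies Assumption 1, and for every $n\ge2$,
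$$
\log\operatorname{Lip}(\mathcal T_n)\ge c\,(M\sqrt{N_n}+M^2N_n)-1 .
$$
If $M\ge14$, then also
$$
\log\operatorname{Lip}(\mathcal T_n)\ge\big(\tfrac12M^2-7M\big)(N_n-2)-1 .
$$
Consequently, $\sup_n\operatorname{Lip}(\mathcal T_n)<\infty$ for every $R\in\mathcal R(M)$ if and only if
$$
0<\inf_kc_k/\lambda_k\le\sup_kc_k/\lambda_k<\infty. \tag{9}
$$

*Proof.* Use the coordinates $x_k=\langle x,e_k\rangle/\sqrt{\lambda_k}$, and put $M'=\max\{M/2,M-1\}$. The coordinates $2,\dots,n$ have index at least $\max\{1,N_n-1\}$. Let $\ell_n$ be the best lower bound that Theorem 9 gives for these coordinates with parameter $M'$. It suffices for the two displayed estimates to prove $\log\operatorname{Lip}(\mathcal T_n)\ge\ell_n-1$.

Choose a bounded smooth function $F_n(x_2,\dots,x_n)\in\mathcal R(M')$ and two starting points $\bar u,\bar v$ at which its map has difference quotient at least $e^{\ell_n-1/2}$. Subtracting a constant, we may assume $F_n\le0$.

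For a large number $A_n$, take a smooth $\chi_n:\mathbb R\to[0,1]$ that equals $1$ on $[A_n,A_n^3]$, is supported in $[A_n/2,2A_n^3]$, and has first and second derivatives $O(1/A_n)$. Since $M'<M$, we have $\chi_n(x_1)F_n\in\mathcal R(M)$ once $A_n$ is large. Require also that $A_{n+1}>4A_n^3$, and set

$$
R=\sum_{n\ge2}\chi_n(x_1)\,F_n(x_2,\dots,x_n).
$$

The supports are disjoint and locally finite in $\mathcal H$. Thus $R$ is $C^\infty$, nonpositive, and in $\mathcal R(M)$. The map $\mathcal G_{\rm obs}=\sqrt{2-2R}$ is smooth and gives the log-likelihood $R-1$.

It remains to specify how large $A_n$ must be. At resolution $n$, consider any member of $\mathcal R(M)$ that equals $F_n$ on the slab $A_n\le x_1\le A_n^3$. Start (3) at $(A_n^2,\bar u)$ or $(A_n^2,\bar v)$. Then $|u_1-A_n^2|\le M$. For fixed $\tau$, the point $m=au$ therefore lies in the slab, at a distance from its boundary that tends to infinity with $A_n$. In the formula

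$$
\nabla h_\tau(m)=\frac{\mathbb E\big[e^{R(m+bG)-R(m)}\,\nabla R(m+bG)\big]}{\mathbb E\,e^{R(m+bG)-R(m)}},
$$

both integrands are bounded by $(1+M)e^{M|G|}$, and the denominator is at least $\mathbb Ee^{-M|G|}$. Replacing $R$ by $F_n$ changes the integrands only when $m+bG$ leaves the slab.

Hence the two gradients differ by a quantity that is at most $2M$ and tends to zero for each $\tau$. The convergence is uniform in $m_2,\dots,m_n$ and in the values of $R$ outside the slab. By Grönwall's inequality, coordinates $2,\dots,n$ of both outputs converge to the outputs for $F_n$, with the same uniformity. We can therefore choose $A_n$, independently of the later terms of $R$, so that the difference quotient is at least $e^{\ell_n-1}$.

Finally, if (9) holds, then $N_n\le1+\frac12\log(\sup_ks_k/\inf_ks_k)$, and Theorem 6 gives a uniform bound. If (9) fails, then $\{\tau_k\}$ has arbitrarily large $1$-separated subsets, so $N_n\to\infty$ by Lemma 4. ∎

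Condition (9) says that source and prior have the same Cameron–Martin space. It is the compatibility condition of [1], which therefore cannot be weakened for this class of posteriors and sources.

### 4.5 Two bounds that hold for every source

We return to arbitrary positive definite $\Lambda$ and $C$. The martingale identity used in part (ii) below is a coordinatewise version of one familiar from the Föllmer process; see [5].

**Theorem 11 (Source-independent regularity).** Put $\Phi(Q)=\sqrt Q+Q/2$.

(i) Suppose that $R$ is $C^2$, with $\|\nabla R\|_\infty\le L_1$ and $\|\nabla^2R\|_\infty\le L_2$ in the original, unweighted norm. Then
$$
\log\operatorname{Lip}(\mathcal T)\le\Phi\Big(\tfrac\pi2\,\|\Lambda\|\operatorname{Tr}(\Lambda)\,(L_1^2+L_2)^2\Big).
$$

(ii) For every $R\in\mathcal R(M)$,
$$
\mathbb E_{u\sim\gamma}\log^+\|DT(u)\|\le\Phi\Big(\tfrac\pi2(M+2M^2)^2\Big).
$$

*Proof.* Bounding the operator norm in Lemma 5 by the Hilbert–Schmidt norm gives

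$$
Q\le\frac\pi2\sum_k\int|He_k|^2\,da_k. \tag{10}
$$

(i) The original coordinates are $\Lambda^{1/2}Ox$ for an orthogonal matrix $O$. By (2),

$$
H=O^\top\Lambda^{1/2}\widetilde H\Lambda^{1/2}O,\qquad \|\widetilde H\|\le L_1^2+L_2 .
$$

Hence $|He_k|^2\le\|\Lambda\|(L_1^2+L_2)^2|\Lambda^{1/2}Oe_k|^2$. Each $da_k$ has mass one, and $\sum_k|\Lambda^{1/2}Oe_k|^2=\operatorname{Tr}\Lambda$. Now apply (10) and Lemma 5.

(ii) Normalize $\mathbb Ee^{R(G)}=1$. Let $m_\tau=(W_k(a_k^2))_k$, where the $W_k$ are independent Brownian motions. Evaluated at $m_\tau$, the functions $f_\tau$, $\nabla f_\tau$ and $\nabla^2f_\tau$ are martingales. They are the conditional expectations of $e^R$ and its derivatives at $m_{+\infty}$. By Lemma 2, the law of $au(\tau)$ is the law of $m_\tau$ weighted by $f_\tau(m_\tau)$.

For a family of vector fields $V=(V_k)$, define

$$
\|V\|_j^2=\sum_k\int\mathbb E\big[f_\tau|V_k|^2\big]\,d(a_k^j),\qquad j=1,2,
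$$

with all functions evaluated at $m_\tau$. Identifying $H$ with its columns, (10) gives $\mathbb EQ\le\frac\pi2\|H\|_1^2$.

By Itô's formula, the drift of $|\nabla f_\tau|^2/f_\tau$ is $\sum_kf_\tau|He_k|^2\,d(a_k^2)$. Its stochastic integrands are bounded by a multiple of $f_\tau$, so their integrals have mean zero. Therefore

$$
\|H\|_2^2\le\mathbb E\big[e^R|\nabla R|^2\big]\le M^2 .
$$

To pass from $j=2$ to $j=1$, write

$$
\partial_k\nabla f_\tau/f_\tau=He_k+V_k,\qquad V_k=\partial_kh_\tau\,\nabla h_\tau .
$$

The function $(z,r)\mapsto|z|^2/r$ is convex for $r>0$. Conditional Jensen therefore has two consequences. First,

$$
\mathbb E[f_\tau|V_k|^2]\le M^2\,\mathbb E[e^R(\partial_kR)^2],
$$

so $\|V\|_1,\|V\|_2\le M^2$. Second, $\mathbb E[|\partial_k\nabla f_\tau|^2/f_\tau]$ is nondecreasing in $\tau$. Since $a_k^2\le a_k$, the probability measure $d(a_k^2)$ stochastically dominates $da_k$. Thus $\|H+V\|_1\le\|H+V\|_2$, and

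$$
\|H\|_1\le\|H\|_2+\|V\|_1+\|V\|_2\le M+2M^2 .
$$

Lemma 5 and the concavity of $\Phi$ complete the proof. ∎

Part (i) covers the observation maps of [1, Theorem 3], which are bounded on $\mathcal H$ together with two derivatives. For those problems, the exact map is resolution-robust even with a white-noise source. Part (ii) shows that the source draws producing the large Jacobians of Theorems 7 and 8 must be rare.

## 5 Examples

We evaluate the index for periodic versions of the source families in [1, Section 5.1]. On the unit torus in dimension $d$, let $\Lambda=(-\Delta+\kappa^2I)^{-\alpha}$ with $\alpha>d/2$, and retain the real Fourier modes with $|k|\le k_*$. The lower bounds below are realized by the fixed posteriors of Theorem 10. Asymptotics refer to $k_*\to\infty$.

**A different correlation length.** Changing $\kappa$ while keeping $\alpha$ preserves (9). The index, and hence the Lipschitz constant, stays bounded.

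**White noise and a different smoothness.** Let $C=(-\Delta+\kappa^2I)^{-\beta}$ with $\beta\ne\alpha$. White noise is the case $\beta=0$. Here $s_k=(4\pi^2|k|^2+\kappa^2)^{(\alpha-\beta)/2}$, and the ratios of consecutive values tend to one. Thus

$$
N=\big(\tfrac12|\alpha-\beta|+o(1)\big)\log k_* .
$$

For every fixed $M>0$, the worst-case constant grows as a power of $k_*$, with exponent of order $|\alpha-\beta|M^2$. For fixed $M\ge1$ and large $k_*$,

$$
\mathsf L(M)=k_*^{\,|\alpha-\beta|\,(M^2/4+O(M))}.
$$

On the retained modes, the two Cameron–Martin norms and any fixed Sobolev norms are equivalent up to fixed powers of $k_*$. So for any $r,r'$, the Lipschitz constant from $H^r$ to $H^{r'}$ also diverges for some posterior, once $M$ is large enough.

**A squared-exponential kernel.** Let $c_k\propto\exp(-2\pi^2\ell^2|k|^2)$. Apart from finitely many modes, distinct values of $|k|^2$ give uniformly separated values of $\tau_k$. Hence $N$ is comparable to the number of distinct values of $|k|^2\le k_*^2$. For $d=2$, Landau's theorem [10] that the number of sums of two squares up to $x$ is of order $x/\sqrt{\log x}$ gives

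$$
\log\mathsf L(M)=\Theta\!\left(\frac{M^2k_*^2}{\sqrt{\log k_*}}\right),
$$

with constants depending on $\ell,\alpha,\kappa$. The growth is then faster than any power of the resolution.

## 6 Conclusion

For log-likelihoods with prior-weighted derivative bounds, the worst-case regularity of the exact one-step transport is governed by the mismatch index: $\log\mathsf L(M)\asymp M\sqrt N+M^2N$. Among diagonal sources, this makes the alignment condition of [1] necessary as well as sufficient. The dependence on the source disappears for likelihoods with bounded ambient derivatives, and for the expected logarithm of the Jacobian norm.

These results concern the exact map and do not measure how hard it is to train a network to approximate it. We also leave open whether polynomial moments of the Jacobian can diverge under refinement.
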